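# The complexity of near-optimal communication and control in a multi-agent MDP problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the multi-agent MDP of Sudhakara, Kartik, Jain and Nayyar, in which agents with independent dynamics and a common cost may share their states at any step for a price $\rho$. For finite models given by tables, with stage costs in $[0,1]$, we ask how much computation is needed to come within $\varepsilon T$ of the optimal cost over a horizon $T$. The better of always and never communicating achieves $\varepsilon=\min(\rho,1)$. We show that, for every fixed $\rho>0$, achieving any smaller constant is NP-hard, already for two agents and action sets whose size depends only on $\rho$ and $\varepsilon$. We also give a randomized algorithm that achieves any fixed $\varepsilon>0$ in time $2^{O(\rho T)}$ times a polynomial in the model size, when the numbers of agents and actions are fixed. Under the randomized Gap Exponential Time Hypothesis, and for small fixed $\varepsilon$, the exponent $\rho T$ is optimal up to a constant factor throughout the range of integer prices $1\le\rho\le T$.

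## 1 Introduction

A team that pays for communication must decide when to talk as well as how to act. Sudhakara et al. (2021) study a basic version of this problem. Each agent controls its own Markov chain, the agents are coupled through the cost, and either agent can trigger an exchange of states. They derive a dynamic program for the jointly optimal strategy and show in an example that it improves on always communicating and on never communicating.

They also identify the obstacle to using it. Each step of the dynamic program minimizes over prescriptions, whose number is exponential in the number of local states, and concise parameterizations of prescriptions carry no optimality guarantee. This paper asks how much of the benefit of joint design an efficient algorithm can guarantee, and what it costs to obtain the rest.

**Contributions** Throughout, models are finite and given by tables, stage costs lie in $[0,1]$, and the allowed error is $\varepsilon T$.

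(i) We remove the number of states from the exponent. For fixed $\varepsilon$ and fixed numbers of agents and actions, a randomized algorithm finds a near-optimal strategy in time $2^{O(\rho T)}$ times a polynomial in the model size (Theorem 1). No mixing assumption is needed, and the benchmark is the best of all strategies, including those that signal through silence.

(ii) We determine the accuracy achievable in polynomial time. For every fixed $\rho>0$, the constant $\min(\rho,1)$ given by the two baselines cannot be improved unless P = NP (Corollary 1). The proof uses two agents and a number of actions depending on $\rho$ and $\varepsilon$. It also gives a tight bound for agents with a communication budget (Corollary 2).

(iii) We show that the exponent in (i) is optimal for small fixed $\varepsilon$, assuming randomized Gap-ETH. This holds for two agents with binary actions, at integer prices from $1$ to $T$ (Theorem 3).

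**Related Work** Explicit communication decisions in decentralized MDPs were studied by Xuan et al. (2001). Exact planning is NP-hard even for one-stage teams (Tsitsiklis and Athans, 1985), and it is NP-complete for transition-independent models (Becker et al., 2004; Goldman and Zilberstein, 2004). These results do not exclude an error of $\varepsilon T$. Becker et al. (2009) analyze myopic communication rules. Goldman and Zilberstein (2008) decompose a strategy into local behaviors between communications, as we do in Section 3.

Tang et al. (2023) give a point-based method for the large action spaces of the common information approach. Liu et al. (2026) give quasi-polynomial algorithms for classes of observable models in which communication decisions use only common information. They also show that exact optimization is NP-hard when these decisions may use private information, as they may here.

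Our algorithm samples some of the agents' situations, guesses their decisions there, and computes best responses. This idea comes from approximation schemes for dense problems (Arora et al., 1999) and free games (Aaronson et al., 2014). Applied between communications with a bound based on the range of the costs, it gives an exponent of order $T^2$. We reach $\rho T$ by penalizing variance and accounting for it over the whole horizon, in the spirit of Azar et al. (2013). Sampling noise instead of states follows Ng and Jordan (2000).

One of our hard games is a variant of the birthday repetition of Aaronson et al. (2014), and for $\rho=\Omega(T)$ our lower bound is essentially theirs (see also Manurangsi and Raghavendra, 2017). Smaller prices need a further idea. A coordination error must be punished for a long time, but independent dynamics provide no joint failure state. We use the agents' own ability to communicate to create one. The ingredients are polynomial fingerprints and separating families (see Kushilevitz and Nisan, 1997) and reservoir sampling (Vitter, 1985).

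**Notation** A superscript names an agent and a subscript gives the time. A symbol without its superscript is the tuple over all agents, and $\pi^{<i}$ means $(\pi^1,\dots,\pi^{i-1})$. We write $\mathbb 1[\cdot]$ for an indicator and $\log$ for the base-2 logarithm.

## 2 Problem Formulation

There are $N\ge2$ agents; Sudhakara et al. (2021) treat $N=2$. Agent $i$ observes its state $X^i_t$ in a finite set and chooses $U^i_t$ from at most $A$ actions, where $A\ge 2$. Its state follows
$$X^i_{t+1}=k^i_t(X^i_t,U^i_t,W^i_t).$$
All initial states and all noise variables $W^i_t$ are independent.

**Information structure and decision strategies:** After seeing $X^i_t$, agent $i$ chooses a request bit $M^i_t$. All agents see these bits. If any bit is $1$, a *communication* takes place and all agents see $X_t$. The controls are then chosen. Each decision may depend on everything that the agent has seen. Randomization cannot lower an expected cost, so strategies are taken to be deterministic.

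**Strategy optimization problem:** Let $\mathrm{Com}$ be the number of communications, and let
$$\mathrm{Ctl}=\sum_{t=1}^Tc_t(X_t,U_t),\qquad c_t\in[0,1].$$
The optimal cost is $J^*=\min\mathbb E[\mathrm{Ctl}+\rho\,\mathrm{Com}]$. We assume $0<\rho\le T$. At a price of $T$ or more, deleting all requests from a strategy cannot increase its cost.

The input lists $\rho$, the initial distributions, and the transition and cost tables for each time, all rational. Its bit length is $S$. An algorithm *achieves error $\varepsilon$* if it returns a number $\hat J$ with
$$J^*\le \hat J\le J^*+\varepsilon T.$$
A randomized algorithm must do so with probability at least $2/3$. Our algorithms also return a strategy of cost $\hat J$, while our lower bounds apply to the number alone.

## 3 Preliminary Results and Simplified Strategies

We first record what the two baselines guarantee.

**Proposition 1.** *Error $\min(\rho,1)$ is achievable in polynomial time.*

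*Proof.* The fully observed centralized MDP has optimal cost at most $J^*$. Following its optimal policy and always communicating costs at most $J^*+\rho T$. Using fixed actions and never communicating costs at most $T$. Evaluate both strategies and return the better one. ∎

In this section and the next, fix $0<\varepsilon\le1/4$. By Proposition 1 we may assume $\rho>\varepsilon$. Put $H=\lceil\rho/\varepsilon\rceil$.

Add a time $0$ with one state, one action and no cost, whose transition generates the initial states. Add also a time $T+1$ with one state, at which a fictitious communication is compulsory and is charged $\rho$.

A *window* starts at a pair $(t,x)$, where $X_t=x$ is known to all agents and the controls at $t$ are about to be chosen. A *plan* for agent $i$ uses only its own states since $t$ to choose its controls and a stopping time
$$\tau^i\in\{t+1,\dots,\min(t+H,T+1)\},$$
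at which it requests communication. The window ends at $\tau=\min_i\tau^i$ and costs
$$G=\rho+\sum_{s=t}^{\tau-1}c_s(X_s,U_s)\in[\rho,2T].$$
Define $V_{T+1}=0$ and, minimizing over profiles $\pi$ of plans,
$$V_t(x)=\min_\pi\mathbb E_\pi[G+V_\tau(X_\tau)].\tag{1}$$
The following lemma shows that short windows lose little.

**Lemma 1.** *We have $0\le V_t(x)\le3T$ for all $(t,x)$, and $V_0\le J^*+\rho+\varepsilon T$.*

*Proof.* See Appendix A. ∎

## 4 A Sampled Dynamic Program

There are only polynomially many windows, so the difficulty lies in the minimization in (1). The next lemma solves it up to a penalty on the variance of the continuation cost. Put $D=6T$.

**Lemma 2.** *Fix a window $(t,x)$ and functions $f_s$, $s>t$, from joint states to $[0,D]$, with values of bit length $\mathrm{poly}(S)$. Write $Y=f_\tau(X_\tau)$. A randomized procedure running in time*
$$\mathrm{poly}(S)\cdot\exp\!\big(O(N^4\varepsilon^{-4}\rho T\log^2A)\big)\tag{2}$$
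*returns a profile $\hat\pi$ and its exact cost $\hat v=\mathbb E_{\hat\pi}[G+Y]$. For every profile $\pi$ and every multiple $v$ of $\rho$ in $[0,D]$,*
$$\mathbb E\,\hat v\le\mathbb E_\pi\Big[\big(1+\tfrac\varepsilon4\big)G+Y+\tfrac{\varepsilon}{4D}(Y-v)^2\Big]+\varepsilon\rho.\tag{3}$$
*Each returned plan depends only on the time and the agent's current state.*

*Proof.* See Appendix B. ∎

**The algorithm:** Set $\hat V_{T+1}=0$. For $t=T,\dots,0$ and each $x$, run the procedure of Lemma 2 with $f=\hat V$. Repeat it $\Theta(T\varepsilon^{-2}\log S)$ times, keep the best profile, and let $\hat V_t(x)$ be its cost. At time $0$ and after each communication, the agents follow the stored profile for the current time and joint state. This strategy has cost exactly $\hat V_0-\rho$.

**Theorem 1.** *For every $\varepsilon\in(0,1)$, a randomized algorithm running in time (2) returns, with probability at least $2/3$, a strategy of cost at most $J^*+\varepsilon T$, together with its exact cost.*

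*Proof.* We prove an error bound of $13\varepsilon T$ and then replace $\varepsilon$ by $\varepsilon/13$. All computed values are expected costs of deterministic strategies, so they have polynomial bit length. The factors polynomial in $T/\varepsilon$ are absorbed in (2), because $\rho>\varepsilon$.

Define the concave function
$$\varphi(y)=(1+4\varepsilon)y-\frac{\varepsilon}{D}y^2.$$
On $[0,3T]$ its derivative lies in $[1+3\varepsilon,2]$ and its values lie in $[0,D]$. We show by backward induction that, with high probability, $\hat V_t(x)\le\varphi(V_t(x))$ for all $(t,x)$.

Suppose this holds after time $t$. Let $\pi$ attain the minimum in (1), and let $Y^*=V_\tau(X_\tau)$ under $\pi$. Let $v$ be $\mathbb E\varphi(Y^*)$ rounded down to a multiple of $\rho$.

The right side of (3) is at most $5D$, and $\hat v\ge0$. By Markov's inequality, with probability $\Omega(\varepsilon\rho/D)$ a single run exceeds that right side by at most $\varepsilon\rho$. The repetitions therefore fail to produce such a run with probability at most $1/(10S)$.

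The map $y\mapsto y+\frac{\varepsilon}{4D}(y-v)^2$ is increasing on $[0,D]$, so we may replace $Y$ by $\varphi(Y^*)$ in (3). Outside the failure event,
$$\hat V_t(x)\le\big(1+\tfrac\varepsilon4\big)\mathbb EG+\mathbb E\varphi(Y^*)+\tfrac{\varepsilon}{4D}\big(\operatorname{Var}\varphi(Y^*)+\rho^2\big)+2\varepsilon\rho.$$
The concavity of $\varphi$ pays for the variance term, since
$$\mathbb E\varphi(Y^*)=\varphi(\mathbb EY^*)-\tfrac\varepsilon D\operatorname{Var}Y^*,\qquad\operatorname{Var}\varphi(Y^*)\le4\operatorname{Var}Y^*.$$
Using $\rho\le D$ and $\rho\le\mathbb EG$, we obtain
$$\hat V_t(x)\le(1+3\varepsilon)\mathbb EG+\varphi(\mathbb EY^*)\le\varphi(\mathbb EG+\mathbb EY^*)=\varphi(V_t(x)).$$
There are at most $S+1$ windows, so the induction succeeds with probability at least $2/3$. Lemma 1 then gives
$$\hat V_0-\rho\le V_0+12\varepsilon T-\rho\le J^*+13\varepsilon T.\qquad ∎$$

## 5 Limits of Efficient Planning

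From now on $N=2$. We build an instance in which the agents play a game repeatedly, and a lost round can make them pay at every step of all later blocks.

**Disjointness games:** Each agent receives an independent uniform question $q^i$ from a finite set, and answers with a string of $a$ actions. Its question and answer determine a subset of a finite universe $\Lambda$. The agents *lose* if their subsets intersect. The game is *winnable* if some pair of answer maps never loses. It is *$(\sigma,\nu)$-hard* if, for all sets of questions $\mathcal S^1,\mathcal S^2$ and all answer maps,
$$P(q\in\mathcal S^1\times\mathcal S^2)\ge\sigma\quad\Longrightarrow\quad P(q\in\mathcal S^1\times\mathcal S^2\text{ and the agents lose})\ge\nu.$$
The set $\mathcal S^i$ will be the set of questions on which agent $i$ stays silent.

**The instance:** Choose positive integers $B,R,\kappa$ with $2^\kappa\ge2B^2R$. Let $\mathbb F$ be the field of size $2^\kappa$, and choose subsets $\Sigma_w\subseteq\Lambda$ indexed by $w\in\mathbb F$. We say that $\Sigma_w$ *separates* $(P^1,P^2)$ if it contains $P^1$ and is disjoint from $P^2$.

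Agent $i$'s state holds a *key* $y^i\in\mathbb F^3$, initially zero, and a *flag*, initially down. It also holds a *record* $P^i\subseteq\Lambda$ and the temporary data described below. There are $B$ blocks of $Ra+2\kappa$ steps. Each block starts with empty records and proceeds as follows.

1. *Play.* There are $R$ rounds of $a$ steps. On entering a round, each agent draws a fresh question, and its actions during the round form its answer. At the end of round $r$, it updates its record in one of two modes, fixed for the instance. In *full mode* it adds the round's subset to its record. In *sampling mode* it replaces its record by that subset with probability $1/r$, using a fresh private coin.

2. *Audit.* On entering the last $2\kappa$ steps, agent 1 draws a uniform seed $z^1\in\mathbb F$. Actions in these steps are read as bits. Agent 1's first $\kappa$ bits spell $w^1\in\mathbb F$, and agent 2's bits spell $(w^2,z^2)\in\mathbb F^2$.

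3. *Update.* At the end of the block, agent 1 raises its flag unless $P^1\subseteq\Sigma_{w^1}$. Agent 2 raises its flag unless $P^2\cap\Sigma_{w^2}=\emptyset$. Flags are never lowered. Each agent replaces its key $y^i=(y^i_0,y^i_1,y^i_2)$ by
$$\big(y^i_0+y^i_1z^i+y^i_2(z^i)^2,\ z^i,\ w^i\big).\tag{4}$$

The stage cost is $1$ if the keys differ or a flag is up, and $0$ otherwise. Every transition uses only the agent's own state, action and noise. Set $\omega=1$ in full mode and $\omega=R^{-2}$ in sampling mode.

The seed is part of the new key. Agent 2 therefore cannot repair a difference between the keys by copying the seed incorrectly.

**Lemma 3.**

*(a) Suppose the game is winnable, and every pair of disjoint sets that can occur as records is separated by some $\Sigma_w$. Then some strategy has $\mathrm{Com}=B$ and $\mathrm{Ctl}=0$.*

*(b) If the game is $(\sigma,\nu)$-hard, then every strategy satisfies*
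$$\frac{\mathbb E\,\mathrm{Com}}{1-\sigma}+\frac{\mathbb E\,\mathrm{Ctl}}{a}\ge BR-\frac1{\omega\nu}-2R.\tag{5}$$

*Proof.* See Appendix C. ∎

**Hard games:** In the problem Gap-3SAT$(\gamma,d)$, the input is a 3-CNF formula with $m$ clauses in which each variable occurs in at most $d$ clauses. The formula is either satisfiable or *far*, meaning that every assignment violates at least $\gamma m$ clauses. We use one theorem and one hypothesis about this problem.

- For some constants $\gamma>0$ and $d$, it is NP-hard. This is the PCP theorem with bounded occurrences (Arora et al., 1998; Papadimitriou and Yannakakis, 1991).
- *Randomized Gap-ETH* asserts that, for some constants $\gamma>0$ and $d$, it has no bounded-error randomized algorithm with running time $2^{o(m)}$ (Dinur, 2016; Manurangsi and Raghavendra, 2017). This is the bounded-occurrence form of the hypothesis.

Fix a rational $\gamma$ and an integer $d$ that serve both purposes, and put $\beta=\gamma/(36d)$.

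**Lemma 4.** *From a formula one can construct the following disjointness games. Each has $\mathrm{poly}(m)$ questions and $|\Lambda|\le12m$, its subsets are computable in polynomial time, and it is winnable if the formula is satisfiable.*

*(a) For fixed $\sigma\in(0,1)$ and a constant $k=k(\sigma)$, there is a game with $a=1$, $3^k$ actions and subsets of size at most $k$. It is $(\sigma,(3m^2)^{-k})$-hard if the formula is far.*

*(b) For each integer $1\le s\le\sqrt{\beta m/d}$, there is a game with $a=2s$, binary actions and subsets of size at most $s$. It is $(1-\beta,\ \beta s^2/(2m))$-hard if the formula is far.*

*Proof.* See Appendix D. ∎

The first game gives a hardness result that does not involve the price.

**Theorem 2.** *For every $\delta\in(0,1/2)$ there is a constant $A$ for which it is NP-hard to distinguish the following two cases, for two agents with $A$ actions and horizons exceeding any given constant.*

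- *Yes: some strategy has $\mathrm{Ctl}=0$ and $\mathrm{Com}\le T^{1/2+\delta}$ with probability one.*
- *No: every strategy has $\mathbb E[\mathrm{Ctl}+\mathrm{Com}]\ge(1-\delta)T$.*

*Proof.* We may assume that $\delta$ is rational and $m$ is large. Use Lemma 4(a) with $\sigma=\delta/4$ and $\nu=(3m^2)^{-k}$, in sampling mode. Set
$$g=\lceil12/(\delta\nu)\rceil,\qquad R=g^{\lceil1/\delta\rceil},\qquad B=gR.$$
Records have at most $k$ elements. Let the sets $\Sigma_w$ include all subsets of $\Lambda$ of size at most $k$, so that disjoint records are always separated. We can take $\kappa=O(\log m)$, and the instance then has polynomial size.

Its horizon is $T=B(R+2\kappa)$. For large $m$ we have $BR\ge(1-\delta/4)T$. Also $B^2\le gT\le T^{1+\delta}$. If the formula is satisfiable, Lemma 3(a) gives the Yes case.

If the formula is far, note that $R^2/\nu+2R\le3R^2/\nu\le\delta BR/4$. Then (5) gives
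$$\mathbb E[\mathrm{Ctl}+\mathrm{Com}]\ge(1-\delta/4)^2BR\ge(1-\delta)T.\qquad ∎$$

**Corollary 1.** *Fix a rational $\rho>0$ and any $\varepsilon<\min(\rho,1)$. Achieving error $\varepsilon$ is NP-hard for two agents with a number of actions depending only on $\rho$ and $\varepsilon$.*

*Proof.* Choose $\delta\in(0,1/2)$ with $(1-\delta)\min(\rho,1)>\varepsilon$. In the Yes case $J^*\le\rho T^{1/2+\delta}=o(T)$. In the No case $J^*\ge(1-\delta)\min(\rho,1)T$. For large $T$ the gap exceeds $\varepsilon T$. ∎

The second game shows that the exponent in Theorem 1 cannot be reduced.

**Theorem 3.** *Assume randomized Gap-ETH. There is a constant $\varepsilon_0>0$ with the following property. Let $\rho(T)$ be an integer-valued function, computable in time polynomial in $T$, with $1\le\rho(T)\le T$ and $\rho(T+1)\le2\rho(T)$. Then no randomized algorithm achieves error $\varepsilon_0$ in time*
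$$\mathrm{poly}(S)\cdot2^{o(\rho T)}$$
*on all instances with two agents, binary actions and price $\rho=\rho(T)$.*

*Proof.* See Appendix E. ∎

**Remark 1.** Theorem 3 covers, for example, constant integer prices and $\rho=\lceil T^\alpha\rceil$ for rational $0<\alpha\le1$. Its instances may have superpolynomially many states in $T$, though only $2^{o(\rho T)}$. Both lower bounds also hold for time-invariant tables, since each agent can keep the time in its state.

## 6 Agents with a Communication Budget

Sudhakara et al. (2021) also consider a limit on the number of communications. Suppose we are promised that very few communications suffice for zero control cost, and we are allowed to use many more.

**Corollary 2.** *Fix a rational $b\in[0,1)$ and $\delta\in(0,1/2)$, and consider instances satisfying the Yes condition of Theorem 2. A strategy with $\mathrm{Com}\le bT$ and $\mathrm{Ctl}\le(1-b)T+1$ can be found in polynomial time. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm finds a strategy, represented by circuits, with*
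$$\mathbb E\,\mathrm{Com}\le bT\quad\text{and}\quad\mathbb E\,\mathrm{Ctl}\le(1-b-2\delta)T.$$

*Proof.* The centralized MDP has a policy of zero cost. Follow it while communicating for the first $\lfloor bT\rfloor$ steps, and then stay silent. This proves the first claim.

For the second, run the supposed algorithm on an instance from Theorem 2, and estimate $\mathbb E[\mathrm{Ctl}+\mathrm{Com}]$ for its output by simulation. This quantity is at most $(1-2\delta)T$ in the Yes case and at least $(1-\delta)T$ in the No case. ∎

## 7 Conclusion

For stage costs in $[0,1]$ and a fixed price, the better of always and never communicating has the best constant worst-case error of any polynomial-time method, unless P = NP. With fixed numbers of agents and actions, any smaller constant error is achievable in time polynomial in the model size and exponential in $\rho T$. For small errors and integer prices, this exponent is optimal under randomized Gap-ETH.

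These are worst-case results, and the constants in Theorem 1 are too large for direct use. We have not determined the best dependence on $\varepsilon$, $A$ and $N$. Extending the algorithm to the erasure model of Sudhakara et al. (2021), where a request need not reveal the state, is also left open.

## Appendix A: Proof of Lemma 1

For $t\le T$, let $J_t(x)$ be the optimal remaining cost when $X_t=x$ is known to all and the controls at $t$ are about to be chosen. This is the cost in the original problem, with no limit on windows and no fictitious charge. Thus $J_0=J^*$ and $J_t\le T$. We prove by backward induction that
$$V_t(x)\le J_t(x)+\rho+\rho(T-t)/H.\tag{6}$$
Both claims follow, because $\rho/H\le\varepsilon$ and $\rho\le T$.

Take an optimal strategy for $J_t(x)$. Let each agent's plan follow that strategy as if the others were silent, and stop at its first request or at $\min(t+H,T+1)$, whichever comes first. The plans and the strategy agree until $\tau$.

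If $\tau\le T$, condition on the joint history through the communication decisions at $\tau$. With their pasts fixed, the agents' strategies are feasible for the problem started at $(\tau,X_\tau)$. Their expected cost from that point is therefore at least $J_\tau(X_\tau)$.

We compare $\rho+V_\tau(X_\tau)$ with the strategy's remaining cost, including any communication at $\tau$.

**Case I:** $\tau=T+1$. The excess is $\rho$.

**Case II:** $\tau\le T$ and the strategy communicates at $\tau$. Both sides pay $\rho$. By induction the excess is at most $\rho+\rho(T-\tau)/H$.

**Case III:** $\tau=t+H\le T$ and the strategy is silent at $\tau$. The excess is at most
$$2\rho+\rho(T-t-H)/H=\rho+\rho(T-t)/H.$$

Taking expectations proves (6). ∎

## Appendix B: Proof of Lemma 2

**Scripts and paths.** We may take each noise variable to be uniform on a finite set whose size is a common denominator of the transition probabilities. Let $\xi^i$ be agent $i$'s noise sequence in the window.

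A *script* is a sequence of controls whose length is between $1$ and $\min(H,T+1-t)$. There are at most $L=2A^H$ scripts. A noise sequence and a script determine a *path* $p^i$, consisting of the agent's states, its controls, and a request time at the end of the script. A plan, run as if the others were silent, assigns a script to each noise sequence. Under any profile the agents' paths are independent, and $G$ and $Y$ are functions of these paths.

**Penalized costs.** Put
$$\theta=\frac{\varepsilon}{4ND},\qquad\eta=\frac\theta8,\qquad K=\Big\lceil\frac{N\ln L}{\eta\varepsilon\rho}\Big\rceil.$$
For $v\in[0,D]$ and $0\le j\le N$, define
$$\Psi=DG+(Y-v)^2,\qquad F_j=G+Y+j\theta\Psi.$$
Thus $F_0$ is the true cost, and $F_N$ is the bracket in (3). Since $G$ and $|Y-v|$ are at most $D$,
$$|F_j-v|\le2(G+|Y-v|)\le 4D,\qquad(F_j-v)^2\le8\Psi.$$
Hence, for $j<N$,
$$\eta|F_j-v|\le\tfrac12,\qquad F_j+\eta(F_j-v)^2\le F_{j+1}.\tag{7}$$
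When a plan replaces a path as an argument of $F_j$, we mean the expectation over that plan's path.

**The procedure.** For each level $i=2,\dots,N$, draw $K$ samples of $(\xi^1,\dots,\xi^{i-1})$. All samples are independent. A *guess* assigns a script to every sampled noise sequence. At level $i$, this gives tuples of paths $p^{<i}_1,\dots,p^{<i}_K$.

For each guess and each multiple $v$ of $\rho$ in $[0,D]$, do the following.

1. For $i=N,\dots,2$, choose a plan $\hat\pi^i$ minimizing $\frac1K\sum_{k=1}^K F_{i-1}(p^{<i}_k,\hat\pi^i,\hat\pi^{>i})$.
2. Choose a plan $\hat\pi^1$ minimizing $F_0(\hat\pi^1,\hat\pi^{>1})$.

Return the profile with the smallest value of $F_0$.

**Running time.** Each $F_j$ has the form $\lambda G+h_\tau(X_\tau)$ for a number $\lambda$ and functions $h_s$. Fix the law of the other agents' paths, and let $\tau'$ be their earliest request time. The expected cost of a path of agent $i$ with request time $r$ is
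$$\lambda\rho+\lambda\sum_{s=t}^{r-1}\mathbb E\big[\mathbb 1[\tau'>s]\,c_s\big]+\sum_{s=t+1}^{r-1}\mathbb E\big[\mathbb 1[\tau'=s]\,h_s\big]+\mathbb E\big[\mathbb 1[\tau'\ge r]\,h_r\big].$$
Each summand depends on that path only through its state and control at one time. These terms can be tabulated from the samples and by forward recursion for the plans already chosen.

Each minimization is therefore a finite-horizon MDP with a stopping action. Backward induction solves it exactly in time $\mathrm{poly}(S,K)$, with a plan depending only on the time and the current state.

We have $\ln L=O(\varepsilon^{-1}\rho\log A)$ and $K=O(N^2\varepsilon^{-3}T\log A)$. There are at most $L^{N^2K}$ guesses and $O(T/\varepsilon)$ values of $v$. This proves (2).

**Accuracy.** Fix $\pi$ and $v$. It suffices to analyze the guess that assigns to every sample the script prescribed by $\pi$. For this guess, define
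$$\Phi_i=\mathbb E\,F_{i-1}(\pi^{\le i},\hat\pi^{>i}),$$
where the expectation is over the samples. Step 2 gives $\mathbb EF_0(\hat\pi)\le\Phi_1$, and clearly $\Phi_N\le F_N(\pi)$. By the choice of $K$, it remains to show that, for $i\ge2$,
$$\Phi_{i-1}\le\Phi_i+\frac{\ln L}{\eta K}.\tag{8}$$

Condition on the samples at levels above $i$. This fixes $\hat\pi^{>i}$, and the tuples $p_k^{<i}$ remain independent draws from $\pi^{<i}$. For fixed paths $p^i,p^{>i}$, let
$$\Delta(p^i,p^{>i})=F_{i-2}(\pi^{<i},p^i,p^{>i})-\frac1K\sum_kF_{i-1}(p^{<i}_k,p^i,p^{>i}).$$
For a single sample, put $\zeta=\eta(F_{i-2}-v)$. By (7), and because $e^{-\zeta-\zeta^2}\le1-\zeta$ for $|\zeta|\le1/2$,
$$\mathbb E\,e^{-\eta(F_{i-1}-v)}\le1-\mathbb E\zeta\le e^{-\mathbb E\zeta}.$$
Multiplying over the samples gives $\mathbb E\,e^{\eta K\Delta}\le1$.

Now fix $\xi^i$ and $p^{>i}$. At most $L$ paths $p^i$ arise from $\xi^i$. By Jensen's inequality, the maximum over these paths satisfies
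$$\mathbb E\max_{p^i}\Delta\le\frac1{\eta K}\ln\sum_{p^i}\mathbb E\,e^{\eta K\Delta}\le\frac{\ln L}{\eta K}.$$
Let $\bar\Delta$ be this maximum averaged over $\xi^i$ and over $p^{>i}$ drawn from $\hat\pi^{>i}$. Then $\mathbb E\bar\Delta\le\ln L/(\eta K)$.

Every plan selects one script for each $\xi^i$, even if the plan depends on the samples. Therefore
$$
\begin{aligned}
F_{i-2}(\pi^{<i},\hat\pi^i,\hat\pi^{>i})
&\le\frac1K\sum_kF_{i-1}(p_k^{<i},\hat\pi^i,\hat\pi^{>i})+\bar\Delta\\
&\le\frac1K\sum_kF_{i-1}(p_k^{<i},\pi^i,\hat\pi^{>i})+\bar\Delta,
\end{aligned}
$$
where the second inequality follows from step 1. Taking expectations proves (8). ∎

## Appendix C: Proof of Lemma 3

**(a)** The agents use winning answer maps in every round. Every subset produced by agent 1 is then disjoint from every subset produced by agent 2, so the records are disjoint.

Agent 1 requests communication at the first step of each audit. Both agents now know the records and the seed. They spell the first index $w$ that separates the records, and agent 2 also spells $z^2=z^1$. The keys remain equal and no flag is raised.

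**(b)** Fix a strategy. For each of the $BR$ rounds $j$, let $\mathcal F_j$ be generated by all questions, coins and seeds belonging to earlier rounds and audits. Given $\mathcal F_j$, both agents' earlier histories are fixed. The two questions are the only new randomness that they see during the round.

Let $\mathcal S^i$ be the set of questions on which agent $i$ makes no request during the round, provided that the other agent makes none. The round is silent exactly when $q\in\mathcal S^1\times\mathcal S^2$. In that event, each answer depends only on the agent's own question.

Call the round *risky* if this product set has probability at least $\sigma$, and *careful* otherwise. This property is determined by $\mathcal F_j$. A careful round contains a communication with conditional probability greater than $1-\sigma$. Hence
$$\mathbb E[\#\text{careful rounds}]\le\frac{\mathbb E\,\mathrm{Com}}{1-\sigma}.\tag{9}$$

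In full mode, call a round *fatal* if it is lost. In sampling mode, call it fatal if it is lost and it is the last round of its block in which each agent replaces its record. For round $r$ of a block, the replacement condition holds for one agent with probability
$$\frac1r\prod_{r'=r+1}^R\Big(1-\frac1{r'}\Big)=\frac1R.$$
The coins involved are independent between the agents, and independent of $\mathcal F_j$ and the round's questions. In either mode, a risky round is thus fatal with conditional probability at least $\omega\nu$.

Call a round *live* if no earlier round is fatal (in full mode), or if no earlier block contains a fatal round (in sampling mode). Liveness is determined by $\mathcal F_j$. At most one live round is fatal; in sampling mode this holds because a block has at most one fatal round. Summing the conditional probabilities gives
$$\mathbb E[\#\text{live risky rounds}]\le\frac1{\omega\nu}.\tag{10}$$

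It remains to count the rounds that are not live. In a block with a fatal round, the final records intersect. If $w^1=w^2$, some agent raises its flag. If $w^1\ne w^2$, the new keys differ. In both cases the stage cost becomes $1$.

Say that a block has a *collision* if the keys differ at its start, but their polynomials in (4) agree at $z^1$. The seed is uniform and independent of those keys, and a nonzero polynomial of degree at most two has at most two roots. Some collision therefore occurs with probability at most $2B/2^\kappa\le1/(BR)$.

Without a collision, different keys stay different whatever the agents do. If $z^2\ne z^1$, the second coordinates of the new keys differ. If $z^2=z^1$, their first coordinates differ.

Consequently, when there is no collision, every step after the first block with a fatal round costs $1$. All but at most $R$ of the rounds that are not live come after that block. Hence
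$$\mathbb E[\#\text{rounds that are not live}]\le\frac{\mathbb E\,\mathrm{Ctl}}a+R+1.\tag{11}$$
Every round is counted in at least one of (9), (10) and (11). Adding them proves (5). ∎

## Appendix D: Proof of Lemma 4

In both games, $\Lambda$ is a set of literals. Agent 1 receives a list of clauses and selects one literal from each; its subset consists of the selected literals. Agent 2 receives a list of variables and gives a value at each position; its subset consists of the literals made false by these values. Any spare answer is read as a default answer. A satisfying assignment gives winning answer maps. The formula has at most $3m$ variables.

**(a)** The questions are uniform $k$-tuples of clauses and of variables, where $k>(1+3d)\ln(1/\sigma)/\gamma$. There are at most $(3m^2)^k$ pairs of questions. It therefore suffices to find one losing pair in any product set of probability at least $\sigma$.

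Suppose there is none. Call a clause or variable *covered* if it appears in a tuple of the corresponding set $\mathcal S^i$. Each $\mathcal S^i$ has density at least $\sigma$, so the uncovered fraction on each side is at most
$$1-\sigma^{1/k}\le\ln(1/\sigma)/k.$$
Give each covered variable any value that agent 2 assigns to it on $\mathcal S^2$, and set the other variables arbitrarily.

A covered clause whose variables are all covered is satisfied, since otherwise its selected literal would give a losing pair. The number of violated clauses is thus at most $(m+3dm)\ln(1/\sigma)/k<\gamma m$. This is impossible if the formula is far.

**(b)** Partition the clauses into $\lceil m/s\rceil\le2m/s$ *bundles* of size at most $s$. Agent 1 receives a uniform bundle and uses two bits per clause.

Choose a prime $p\in[3m,6m]$, and identify the variables with $\mathbb Z_p$ by adding dummy variables. Agent 2 receives a uniform pair $(u,v)\in\mathbb Z_p^2$, which represents the list $(u+jv)_{j=1}^s$. The entries of this list are uniform and pairwise independent.

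Suppose the formula is far, and that $\mathcal S^1$ and $\mathcal S^2$ each have density at least $1-\beta$. Agent 1's answers on $\mathcal S^1$ select a literal in all but at most $2\beta m$ clauses. Call a variable *contested* if both of its literals are selected.

Set each uncontested variable to satisfy its selected literal, if it has one, and set the others arbitrarily. This assignment violates at most $2\beta m+d\cdot\#\text{contested}$ clauses. Hence
$$\#\text{contested}\ge\frac{\gamma m}{2d}=18\beta m\ge3\beta p.$$

Call position $j$ of agent 2's list *isolated* if no bundle mentions both the variable at $j$ and the variable at another position. The bundles mentioning a given variable mention at most $3ds$ variables in total. By pairwise independence, position $j$ fails to be isolated with probability at most $3ds^2/p\le\beta$.

With probability at least $3\beta-\beta-\beta=\beta$, therefore, the question lies in $\mathcal S^2$ and position $j$ is both contested and isolated. Whichever value agent 2 gives at that position, it falsifies a literal selected in some bundle of $\mathcal S^1$. Distinct isolated positions give distinct bundles.

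Averaged over agent 2's question, the number of bundles that form a losing pair in $\mathcal S^1\times\mathcal S^2$ is at least $\beta s$. Dividing by the number of bundles gives a losing probability of at least $\beta s^2/(2m)$. ∎

## Appendix E: Proof of Theorem 3

Take a formula with a large number $m$ of clauses. Let $T$ be the least integer with $\beta\rho(T)T/160\ge m$, and write $\rho=\rho(T)$. The growth condition gives
$$\frac{\beta\rho T}{640}\le m\le\frac{\beta\rho T}{160}.\tag{12}$$
Also $T\to\infty$ with $m$. We construct, in randomized time $2^{o(m)}$, an instance whose optimal costs in the satisfiable and far cases are separated by $\Omega(T)$. Set
$$R_0=\lceil8/\beta\rceil,\qquad c_0=\min\Big(\frac{\beta^2}{640d},\frac1{160R_0}\Big).$$

**Case I: $\rho\le c_0T$.** By (12), $\rho^2\le\beta m/d$. Use Lemma 4(b) with $s=\rho$, in full mode, and set
$$R=R_0\Big\lceil\frac{\log T}{\rho}\Big\rceil,\qquad k=\rho R,\qquad\kappa=4k,\qquad B=\Big\lfloor\frac T{10k}\Big\rfloor.$$
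A block has $10k$ steps. We append steps of zero cost to reach horizon $T$. Since $\log T\le k\le R_0(\rho+\log T)$, for large $T$ we have
$$B\ge8,\qquad BR\ge\frac{T}{20\rho},\qquad2^\kappa\ge T^4\ge2B^2R.$$

Choose the $16^k$ sets $\Sigma_w$ independently and uniformly among the subsets of $\Lambda$. Records have at most $k$ elements, so each such set separates a given disjoint pair of records with probability at least $4^{-k}$. There are at most $(|\Lambda|+1)^{2k}\le2^{6k^2}$ pairs. The probability that some pair is not separated is at most $2^{6k^2}e^{-4^k}=o(1)$.

Put $J_{\rm far}=\beta\rho BR/2$, which is at least $\beta T/40$. If the formula is satisfiable and all pairs are separated, Lemma 3(a) gives
$$J^*\le\rho B\le J_{\rm far}/4.$$
If the formula is far, then $1/\nu=2m/(\beta\rho^2)\le BR/4$ and $2R\le BR/4$. By (5), every strategy has cost
$$\rho\,\mathbb E\,\mathrm{Com}+\mathbb E\,\mathrm{Ctl}\ge\beta\rho\Big(\frac{\mathbb E\,\mathrm{Com}}{\beta}+\frac{\mathbb E\,\mathrm{Ctl}}{2\rho}\Big)\ge J_{\rm far}.$$

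A local state takes $O(k\log T)=O((\rho+\log T)\log T)=o(\rho T)$ bits. The tables can therefore be written in time $2^{o(m)}$.

**Case II: $\rho>c_0T$.** Use Lemma 4(b) with $s=\lfloor\sqrt{\beta m/d}\rfloor$. Then $2s\le T/2$ by (12), and $\nu\ge\beta^2/(4d)$ for large $m$.

The agents play one round at zero stage cost. Their states then keep their questions and answers, and every remaining step costs $1$ if the round was lost and $0$ otherwise. This instance has size $2^{O(\sqrt m)}$.

If the formula is satisfiable, $J^*=0$. If it is far, every strategy either communicates during the round with probability at least $\beta$, or loses with probability at least $\nu$. Thus
$$J^*\ge\min(\beta c_0,\nu/2)\,T.$$

In both cases the gap exceeds $\varepsilon_0T$, for a constant $\varepsilon_0>0$ depending only on $\gamma$ and $d$. By (12), an algorithm achieving error $\varepsilon_0$ in time $\mathrm{poly}(S)\,2^{o(\rho T)}$ would solve Gap-3SAT$(\gamma,d)$ with bounded error in time $2^{o(m)}$. This contradicts randomized Gap-ETH. ∎
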